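# Weak Approximate Market Equilibrium via Convex Indirect Utilities: A Short Tâtonnement Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Kapoor and Khandekar showed that a tâtonnement process finds a weak $(1+\epsilon)$-approximate equilibrium of an exchange economy with $n$ goods, using $O(\epsilon^{-2}n\log n)$ demand queries per trader. Their setting has non-negative bundles, concave utilities, traders who exhaust their budgets, and indirect utilities that are convex on a convex set of normalized prices.

We give a simpler proof under the same hypotheses. Each good holds a balance, its price is the square of that balance, and in each round the value of its excess demand is added to the balance. The total balance is conserved, and the reciprocals of the balances telescope. The analysis needs no adaptive step size, no exponential or logarithmic estimate, and no count of price increases. It also lowers the number of queries to $O(\epsilon^{-2}n)$.

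## 1 Introduction

In an exchange economy, $m$ traders sell their endowments of $n$ goods and buy the best bundles they can afford. We look for prices and bundles under which demand approximately fits the supply. The only access to a trader is through her demand at announced prices.

**Tâtonnement.** A tâtonnement process moves each price in the direction of the excess demand for that good. Garg, Kapoor and Khandekar [8, Theorem 4.2] proved that when indirect utilities are convex in prices, a weighted average of $O(\epsilon^{-2}n\log n)$ rounds of such a process is a weak $(1+\epsilon)$-approximate equilibrium. See also the journal paper [7]. Convexity guarantees that the traders are satisfied with the averaged bundles. The work lies in showing that these bundles nearly fit the supply, although the demand in a single round can be far larger than the supply.

**Multiplicative updates.** The proof in [8], which is the simplest previous one known to us, follows the packing method of Garg and Könemann [9]. It has four parts.

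1. The step size is recomputed in every round from the largest demand.
2. The sum of the prices is bounded above by an exponential of the total step length.
3. Each price is bounded below by an exponential of the accumulated demand.
4. Since steps can be short, a pigeonhole count of price increases shows that enough progress has been made. The additive error is then charged to this progress.

**Barriers and related ideas.** Several ingredients of our proof have precedents.

- Conservation laws derived from Walras' law go back to Arrow, Block and Hurwicz [2]. Discrete versions for multiplicative price updates appear in [4, 6].
- Grigoriadis and Khachiyan [10] use a barrier in place of the exponential potential for resource sharing. Our total balance plays the role of the reciprocal barrier of Batson, Spielman and Srivastava [5], which corresponds to the $\ell_{1/2}$ regularizer of online learning [1, 3]. It is known from those works that this potential can save a logarithm.
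- Zimmert and Marinov [12] analyze linearized barrier updates for bandits, and one of their proofs also telescopes reciprocals.
- Controlling one growth factor by the product of all of them, so that it telescopes, is a device from the analysis of Soft-Bayes by Orseau, Lattimore and Legg [11].

The price rule and averaging weights below, and the resulting proof, are new as far as we know.

### 1.1 Our Contributions

**A simpler proof.** Give good $j$ a balance $q_j>0$ and the price $q_j^2$. If its excess demand is $Z_j$, the new balance is

$$q_j'=q_j+q_j^2Z_j=\rho_jq_j,\qquad\text{where }\rho_j=1+q_jZ_j. \tag{1}$$

This rule satisfies two exact identities:

$$\sum_j q_j'=\sum_j q_j,\qquad\qquad \frac{Z_j}{\rho_j}=\frac1{q_j}-\frac1{q_j'}. \tag{2}$$

The first is Walras' law. The second says that the excess demands for good $j$, each divided by its $\rho_j$, sum to at most the reciprocal of the initial balance, however long the process runs.

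It remains to replace the $n$ divisors $\rho_j$ by one weight for the whole round. We take $1/\prod_j\rho_j$. The product of these weights over time telescopes, so by the AM–GM inequality their mean is at least $1$. This argument replaces all four parts listed above. The passage from averages to equilibrium by convexity is the one in [8], and we prove it again here.

**A stronger conclusion.** Under the hypotheses of [8], listed in Section 2, we need only $O(\epsilon^{-2}n)$ rounds for $0<\epsilon\le1$. Moreover, the update of a good depends only on its own price and excess demand, whereas the update in [8] also depends on the largest demand in the market.

### 1.2 Organization

Section 2 fixes the model. Section 3 contains the theorem, the algorithm and the complete proof. Section 4 comments on the scope of the result.

## 2 The Market and Its Indirect Utility Functions

Trader $i$ has a convex set $\mathcal K_i\subseteq\Re^n_+$ of feasible bundles, a concave utility $u_i:\mathcal K_i\to\Re_+$, and an endowment $w_i\in\mathcal K_i$. Every good has positive total supply.

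**Definition 2.1 (Indirect utility and demand)** *The indirect utility of trader $i$ at prices $\pi$ and income $e$ is*

$$\widetilde u_i(\pi,e)=\max\{u_i(x)\mid x\in\mathcal K_i,\ \pi\cdot x\le e\}.$$

*A* demand *of trader $i$ at $\pi$ is a bundle attaining this maximum for $e=\pi\cdot w_i$. Her* demand oracle *returns one such bundle.*

We query the oracles only at strictly positive prices. The next two assumptions are those of [8, Sections 2 and 4].

**Assumption 2.2** *Every demand $x_i$ of trader $i$ at prices $\pi$ satisfies $\pi\cdot x_i=\pi\cdot w_i$.*

**Assumption 2.3** *We are given a convex set $\Pi\subseteq\Re^n_+$ that contains a positive multiple of each vector in $\Re^n_{++}$. For every $i$, the function $\pi\mapsto\widetilde u_i(\pi,\pi\cdot w_i)$ is convex on $\Pi$.*

The theorem in [8] also asks that $\Pi$ contain an equilibrium price. We will not use this.

## 3 A Tâtonnement Algorithm with Squared Balances

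The notion of approximation is that of [8, Definition 4.1].

**Definition 3.1 (Weak $(1+\epsilon)$-approximate market equilibrium)** *Prices $\pi\in\Pi$ and bundles $x_i\in\mathcal K_i$ form such an equilibrium if*

1. *$u_i(x_i)\ge\widetilde u_i(\pi,\pi\cdot w_i)$ for all $i$,*
2. *$\sum_i x_i\le(1+\epsilon)\sum_i w_i$, and*
3. *$\pi\cdot\sum_i w_i\le\pi\cdot\sum_i x_i$.*

**Theorem 3.2** *Let $\epsilon>0$, and let the economy of Section 2 satisfy Assumptions 2.2 and 2.3. The tâtonnement algorithm of Figure 1 outputs a weak $(1+\epsilon)$-approximate market equilibrium. It calls each trader's demand oracle $\lceil 9(1+1/\epsilon)^2n\rceil$ times, which is $O(\epsilon^{-2}n)$ for $\epsilon\le1$.*

### 3.1 The Algorithm

Measure each good in units of its total supply, so that $\sum_iw_i=\mathbf 1$. This linear change of quantities and prices preserves the assumptions and Definition 3.1.

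---

1. Let $\delta=\frac{\epsilon}{3(1+\epsilon)}$ and $N=\lceil n/\delta^2\rceil$. Set $q_j(1)=\delta/n$ for every good $j$.

2. For $t=1,\dots,N$:

   (a) Put $p_j(t)=q_j(t)^2$, and announce a positive multiple $\pi(t)\in\Pi$ of $p(t)$.

   (b) Obtain a demand $x_i(t)$ from each trader. Put $X(t)=\sum_ix_i(t)$ and $Z(t)=X(t)-\mathbf 1$.

   (c) For every $j$, put $\rho_j(t)=1+q_j(t)Z_j(t)$ and $q_j(t+1)=\rho_j(t)\,q_j(t)$.

3. With the weights $\sigma(t)=1/\prod_j\rho_j(t)$, output

$$\overline\pi=\frac{\sum_t\sigma(t)\,\pi(t)}{\sum_t\sigma(t)},\qquad\qquad \overline x_i=\frac{\sum_t\sigma(t)\,x_i(t)}{\sum_t\sigma(t)}\quad\text{for all }i.$$

**Figure 1:** Tâtonnement with squared balances

---

We omit the argument $t$ when a single round is under discussion. The first lemma shows that the algorithm is well defined.

**Lemma 3.3** *For $1\le t\le N+1$, the balances $q_j(t)$ are positive and sum to $\delta$. In every round, $\rho_j\ge1-q_j>0$.*

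**Proof:** The balances start positive with sum $\delta<1$. Suppose this holds at the start of a round. Since $Z_j\ge-1$, we have $\rho_j\ge1-q_j>0$, so the balances stay positive. Their sum changes by $\sum_jq_j^2Z_j=p\cdot Z$. This is zero, because Assumption 2.2, summed over the traders, gives $\pi\cdot Z=0$. ∎

The price $p_j$ is multiplied by $\rho_j^2$ in each round, and $\rho_j>0$. So it rises when $Z_j>0$, falls when $Z_j<0$, and stays fixed when $Z_j=0$. The process is therefore a tâtonnement. The scaling in Step 2(a) changes no budget set, and neither the scaling nor the weights enter the update.

**Lemma 3.4** *The output has $\overline\pi\in\Pi$ and $\overline x_i\in\mathcal K_i$, and it satisfies conditions 1 and 3 of Definition 3.1.*

**Proof:** The weights are positive, and the sets $\Pi$ and $\mathcal K_i$ are convex, which gives the first claim. In every round, $u_i(x_i)=\widetilde u_i(\pi,\pi\cdot w_i)$. The left side is concave in $x_i$ and the right side is convex in $\pi$. Averaging with Jensen's inequality gives $u_i(\overline x_i)\ge\widetilde u_i(\overline\pi,\overline\pi\cdot w_i)$, which is condition 1.

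If $\overline\pi\cdot\overline x_i<\overline\pi\cdot w_i$, then by condition 1 the bundle $\overline x_i$ would be a demand at $\overline\pi$ that leaves money unspent. Assumption 2.2 excludes this. Summing over $i$ gives condition 3. ∎

The remaining condition is the subject of the main lemma.

**Lemma 3.5** *For every good $j$, the output satisfies $\sum_i\overline x_{ij}\le\frac1{1-3\delta}$.*

Our choice of $\delta$ makes $\frac1{1-3\delta}=1+\epsilon$ and $N=\lceil9(1+1/\epsilon)^2n\rceil$. Hence Lemmas 3.4 and 3.5 prove Theorem 3.2.

**Proof of Lemma 3.5.** By Lemma 3.3, in any round and for any set $S$ of goods,

$$\prod_{k\in S}\rho_k\ \ge\ \prod_{k\in S}(1-q_k)\ \ge\ 1-\sum_{k\in S}q_k\ \ge\ 1-\delta.$$

Taking $S$ to be all goods other than $j$, and then $S=\{j\}$, we get

$$(1-\delta)\,\sigma\ \le\ \frac1{\rho_j}\ \le\ \frac1{1-\delta}.$$

Now $X_j=Z_j+1\ge0$, and $Z_j(t)/\rho_j(t)=1/q_j(t)-1/q_j(t+1)$ by Step 2(c). Summing over the rounds gives

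$$(1-\delta)\sum_{t}\sigma(t)X_j(t)\ \le\ \sum_{t}\frac{Z_j(t)+1}{\rho_j(t)}\ \le\ \frac n\delta+\frac N{1-\delta}. \tag{3}$$

Next apply AM–GM twice, first to the weights and then to the final balances, whose mean is $\delta/n$:

$$\Big(\frac1N\sum_t\sigma(t)\Big)^N\ \ge\ \prod_t\sigma(t)\ =\ \frac{(\delta/n)^n}{\prod_kq_k(N+1)}\ \ge\ 1.$$

Thus $\sum_t\sigma(t)\ge N$. Since $n/\delta\le\delta N$, inequality (3) yields

$$\sum_i\overline x_{ij}=\frac{\sum_t\sigma(t)X_j(t)}{\sum_t\sigma(t)}\ \le\ \frac1{1-\delta}\Big(\delta+\frac1{1-\delta}\Big)\ \le\ \frac1{(1-\delta)^3}\ \le\ \frac1{1-3\delta}.\qquad ∎$$

## 4 Conclusions and Future Work

The proof of Lemma 3.5 uses only non-negativity of demand and Walras' law. In particular, it holds however the traders break ties. Apart from the oracle calls and the scaling into $\Pi$, a round takes $O(mn)$ arithmetic operations. As in [8], we work with exact arithmetic.

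The guarantee has the same limits as the one in [8]. It concerns weighted averages rather than the last prices announced, and an individual trader's averaged bundle may exceed her budget. It would be interesting to know whether, in Fisher markets with convex indirect utilities, an equally short argument can enforce every budget up to a factor $1+\epsilon$ in a number of rounds nearly linear in $n$.
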